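# Weight-Shared Lipschitz Certificates on Bounded-Degree Graphs: Completeness for Message Passing and an Unbounded Advantage for Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Havens et al. showed that the standard explicit Lipschitz networks can be rewritten as Lipschitz-bounded equilibrium networks (LBEN) with the same constant. We ask which networks admit such a rewriting when one finite set of weights, certificate included, must serve inputs of every size, and whether feedback is ever needed. We work with graphs of bounded degree and node features from a finite set.

First, every message-passing network that is $L$-Lipschitz on all such graphs is computed exactly by an explicit message-passing network whose certified constant is arbitrarily close to $L$. Second, for networks that also see cycles, the best constant of an explicit weight-shared LBEN equals the Lipschitz constant over unimodular random graphs. Third, for some degree bound and every $K$, there is a feed-forward linear filter that a well-posed weight-shared LBEN computes exactly with constant $1$. Every explicit one that matches it within $K/4$ at each node has constant at least $K/2$, whatever its width and depth.

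The example uses the refutation of the Aldous–Lyons conjecture, and our second result shows that it could not exist if the conjecture were true. We do not obtain efficient size bounds.

## 1 Introduction

A deep equilibrium model (DEQ) [4] maps an input $x$ to an output $y$ through

$$z=\sigma(Wz+Ux+b_z),\qquad y=Gz+b_y. \tag{1}$$

The LBEN parameterization [21] prescribes a Lipschitz constant $L$ by setting

$$W=I-\Psi\Big(\tfrac1{2L}G^\top G+\tfrac1{2L}\Psi^{-1}UU^\top\Psi^{-1}+V^\top V+S-S^\top+\epsilon I\Big), \tag{2}$$

with $\Psi$ positive diagonal and $V,S$ free. Havens, Araujo, Garg, Khorrami and Hu [17] proved that almost orthogonal layers (AOL) [20], SDP-based Lipschitz layers (SLL) [3] and Sandwich layers [24] all fit this form, with $\epsilon=0$ and the same $L$. They attribute part of their fine-tuning gains to an expressive advantage of LBEN over explicit networks.

Weight sharing complicates their construction. The factor $V$ is a matrix square root, so a convolutional model with a small kernel acquires a certificate whose kernel covers the whole image. They name this as an obstacle to scaling. The issue is sharpest for graph networks, whose inputs have no fixed size or shape. This raises two questions.

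1. Can a weight-shared network that is truly $L$-Lipschitz be rewritten so that *all* parameters in (2), including $V$, are shared and have bounded range?
2. When the target is itself feed-forward, can an implicit rewriting certify a better constant than every explicit one?

We study both on graphs of bounded degree with features from a finite set, such as atom types or quantized intensities. The networks we construct accept real features, and their certificates cover all real perturbations. A margin certificate uses only the output at the clean input and the constant $L$, so it is enough to match the target on clean inputs.

- **Message passing loses nothing** (Theorem 3.4). A message-passing map can be rewritten exactly, with SLL layers and contractive linear layers, at any constant above its true Lipschitz constant over all graphs. A finite linear program determines that constant.
- **The limit of explicit networks is known exactly** (Theorem 3.6). For a general local map, the infimum of the constants of explicit rewritings is its Lipschitz constant over unimodular random graphs.
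- **Equilibrium models pass this limit by an unbounded factor** (Theorem 4.1). The target is a masked random-walk filter. The equilibrium computes a graph-dependent routing of the signal that no finite stack of local layers could supply. Such a gap can also be forced against any given sound certification algorithm for feed-forward networks.

**Additional Related Work.** Goujon [14] and Murari, Furuya and Schönlieb [19] recently proved universality of certified networks in a fixed input dimension. Their networks depend on that dimension, whereas ours serve all graphs at once. Implicit graph networks were developed in [15, 5], where the benefit of feedback is a long receptive field. Our separation concerns a target whose receptive field is finite. Sälzer and Lange [22] proved undecidability results for verifying graph networks of unbounded degree.

We borrow several ideas. Reusing one auxiliary vector over many scaled copies of an input comes from quantum query algorithms [6]. Passing from equal Gram matrices to an isometry is the lurking isometry argument [1], and the factorization theorem of Blecher and Paulsen [7] is a linear relative of Section 3. Gluing local statistics into a finite graph follows work on trees and graph covers [8, 13, 23]. Section 4 uses the theorem of Bowen, Chapman, Lubotzky and Vidick [10, 11], their semi-decision argument, and load balancing in the sense of Hajek [16].

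## 2 Background and Preliminaries

**Notation.** Graphs $\Gamma$ are simple, have maximum degree at most $\Delta$, and are finite unless we say otherwise. A ball is the subgraph induced by the vertices within a given distance of its center. An *arc* is an ordered pair of adjacent vertices. Vector norms are Euclidean, summed over the whole graph, and matrix norms are spectral. For two inputs $x,x'$ and a quantity $a$ depending on the input, we write $\delta a=a(x)-a(x')$. Finally, $\operatorname{clip}(t,a,b)=\max(a,\min(t,b))$.

### 2.1 Local Maps and Their Lipschitz Constants

Fix a finite alphabet $\mathcal A\subset\mathbb R^p$. A *local map* $f$ assigns vectors $f(x)_v$ to every graph $\Gamma$ and input $x\in\mathcal A^\Gamma$. For some $r$, the value $f(x)_v$ depends only on the isomorphism type of the $r$-ball at $v$ with its features. Set

$$\operatorname{Lip}(f)=\sup_{\Gamma}\ \sup_{x\ne x'}\ \|\delta f\|/\|\delta x\|.$$

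Define colors by $c_0(v)=x_v$ and $c_{j+1}(v)=(c_j(v),\{\!\{c_j(u):u\sim v\}\!\})$, where double braces denote a multiset. We call $f$ a *message-passing map* if $f(x)_v$ is a function of $c_r(v)$ for some $r\ge1$. This class contains all ordinary message-passing networks [25, 18]. General local maps can also use cycles and substructure counts [9].

### 2.2 Shared LBENs

A *site* is a tuple of vertices together with a channel index. It is *based* at its first vertex. A *layout* assigns a set of sites to each graph. We require the tuple lengths, their diameters and the number of channels to be bounded. Membership must depend only on the isomorphism type of a bounded ball with the site marked.

A vector on a layout is *shared* if its entries are determined in the same way. A matrix is *shared* if it vanishes between distant sites and each entry is determined by a bounded ball with both sites marked. All bounds are independent of the graph. A shared object is thus a finite table, and it also makes sense on infinite graphs. Sums, products and transposes of shared matrices are shared.

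Consider (1) with shared parameters, and allow a direct term, $y=Gz+Dx+b_y$. Each channel has an activation with slopes in $[0,1]$. Our constructions use only ReLU and, as in [17], the identity. We call the model a **shared LBEN with constant $L$** if there are shared $V_1,V_2$ and a shared positive diagonal $\Lambda$ such that, on every graph and for all vectors $x,z$,

$$L^2\|x\|^2-\|Gz+Dx\|^2=2\langle\Lambda z,\,Wz+Ux-z\rangle+\|V_1x+V_2z\|^2. \tag{3}$$

On the difference of two equilibria both terms on the right are nonnegative, so $\|\delta y\|\le L\|\delta x\|$. The model is *well-posed* if it has a unique equilibrium for every graph and real input. It is *explicit* if its channels can be ordered so that $W$ is strictly triangular.

For $D=0$, condition (3) says exactly that (2) holds with shared $\Psi,V,S$, where $V$ may be rectangular. Indeed, put $\bar\Lambda=\Lambda/L=\Psi^{-1}$. Moving the inner product in (3) to the left and dividing by $L$ gives the quadratic form

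$$z^\top\Big(2\bar\Lambda-\bar\Lambda W-W^\top\bar\Lambda-\tfrac1LG^\top G-\tfrac1L\bar\Lambda UU^\top\bar\Lambda\Big)z+L\big\|x-\tfrac1LU^\top\bar\Lambda z\big\|^2.$$

Under (2) the matrix in parentheses is $2V^\top V+2\epsilon I$, which gives (3). Conversely, substituting $x=U^\top\bar\Lambda z/L$ in (3) gives a shared $V$, and we take $S=\bar\Lambda(I-W)/2$ and $\epsilon=0$.

**Lemma 2.1.** *Shared LBENs can be composed, run side by side on separate inputs, and added. The resulting constant is respectively the product, the maximum and the sum of the constants. The following layers have constant $1$:*

1. *a layer of identity units;*
2. *the absolute value on some of the channels;*
3. *a shared affine layer $x\mapsto Cx+b$, if $C$ is a partial isometry, or a contraction with one diagonal block per vertex, or if $I-C^\top C$ is diagonally dominant with nonnegative diagonal.*

*Proof.* For the first two operations, add suitable multiples of the identities (3). For a sum, stack $y_1/\sqrt{L_1}$ and $y_2/\sqrt{L_2}$ and apply the row $(\sqrt{L_1},\sqrt{L_2})$.

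Items 1 and 2 follow from

$$x^2-z^2=2z(x-z)+(x-z)^2,\qquad x^2-(2z-x)^2=4z(x-z),$$

since $|x|=2\operatorname{ReLU}(x)-x$. For item 3 we need a shared factor of $M=I-C^\top C$. In the first case $M$ is a projection. In the second, take its blockwise square root. In the third, $M$ is a nonnegative diagonal matrix plus $\frac12\sum_{i\ne j}|M_{ij}|(e_i\pm e_j)(e_i\pm e_j)^\top$, where the sign is that of $M_{ij}$. $\square$

Item 1 lets us remove $D$. Item 2 is an SLL layer. Diagonal dominance also shows that shared AOL and SLL layers, with shared scalings, are explicit shared LBENs.

### 2.3 Unimodular Graphs and the Aldous–Lyons Problem

Consider connected rooted graphs, possibly infinite, whose vertices carry marks from a finite set. They form a compact space in the local topology. A *transport* is a function $t(v,u)$ that vanishes on distant pairs and is determined by a bounded marked ball around the pair. Put

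$$\operatorname{div}t(v)=\sum_u\big(t(u,v)-t(v,u)\big).$$

A random rooted graph $(\Gamma,o)$ is *unimodular* if $\mathbb E\operatorname{div}t(o)=0$ for every transport [2]. A finite graph with a uniformly random root is an example.

Let $\operatorname{Lip}_{\rm u}(f)$ be the least $L$ such that $\mathbb E\|\delta f_o\|^2\le L^2\,\mathbb E\|\delta x_o\|^2$ for all unimodular graphs marked by a pair $(x,x')$. Then $\operatorname{Lip}(f)\le\operatorname{Lip}_{\rm u}(f)$. The Aldous–Lyons conjecture asserted that every unimodular marked graph is a limit of finite ones, which would give equality.

**Proposition 2.2** (Standard duality). *Let $g$ be a local function with $\mathbb Eg\ge\beta$ on all unimodular marked graphs. For every $\eta>0$ there is a transport $t$ with $g+\operatorname{div}t>\beta-\eta$ everywhere.*

*Proof.* Otherwise the affine space $\{g+\operatorname{div}t\}$ misses the open convex set of continuous functions with minimum above $\beta-\eta$. A separating functional can be normalized to a probability measure. It annihilates every divergence and satisfies $\mathbb Eg\le\beta-\eta$, a contradiction. $\square$

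A *test* consists of a finite set of words in a finitely generated free group and a family of accepted subsets of these words. In an action of the group, a point *passes* if the words that fix it form an accepted subset.

**Proposition 2.3** (Bowen, Chapman, Lubotzky and Vidick [10, 11]). *An algorithm converts each Turing machine $\mathcal M$ into a test with the following properties. If $\mathcal M$ halts, all points pass in some action on a nonempty finite set. If $\mathcal M$ does not halt, there is $\gamma>0$ such that at least a fraction $\gamma$ of the points fail in every finite action.*

The tests in [10] draw one of finitely many challenges at random. Taking the conjunction of the challenges gives the form above.

## 3 Explicit Reparameterizations with Shared Certificates

We treat two settings together.

**The general setting.** Networks are explicit shared LBENs with ReLU and identity units. A *feature* is a vector on a layout whose entries are local functions of $(\Gamma,x)$. A *cell* is a vertex together with all sites based there. Its *state* is the restriction of $x$ to a sufficiently large ball.

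**The message-passing setting.** The cells are the vertices and the arcs. The state of $v$ is $c_r(v)$, and the state of $(v,u)$ is $(c_r(v),c_{r-1}(u))$. We consider only states that occur in some graph. A feature assigns to each cell a vector determined by its state. Let $B$ be the normalized broadcast, $(Ba)_{(v,u)}=a_v/\sqrt{\deg v}$. Networks are compositions of the following *basic layers*:

- a contractive affine map on the channels of each cell, which may depend on the degree of its base;
- the absolute value on some channels;
- $B$, $B^\top$, $I-2BB^\top$ or arc reversal, applied to some channels.

By Lemma 2.1 these are explicit shared LBENs with constant $1$.

### 3.1 Warm-up: Borrowing a Feature at Negligible Cost

For features $a,b$, write $a\to b$ if one network with constant $1$ maps $a(x)$ to $b(x)$ for all $\Gamma$ and $x\in\mathcal A^\Gamma$. Write $a\succeq b$ if $(a,\varepsilon x)\to b$ for every $\varepsilon>0$. Both relations are transitive and respect concatenation. They also respect positive scaling, because the activations are homogeneous and only the biases need to change.

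**Lemma 3.1.** *Every feature $c$ satisfies $Cx\to c$ for some $C>0$.*

*Proof.* One layer of absolute values between two affine maps computes any function on a finite set of vectors. To see this, project injectively onto a line and interpolate by the functions $1$ and $|t-t_i|$.

In the message-passing setting, such lookups and neighbor sums compute one-hot colors round by round, and then compute $c$. In the general setting, copy the inputs in a ball to one group of sites for each ordering of that ball. Look up the answer in each group and average over the orderings.

Now scale the linear layers down until Lemma 2.1 applies. With rescaled biases the network computes a positive multiple of $c$. $\square$

**Lemma 3.2** (Cancellation). *If $(a,c)\succeq(b,c)$, then $a\succeq b$.*

*Proof.* Split $a$ isometrically into $T$ copies of $a/\sqrt T$. Given one copy of $c/\sqrt T$, convert them one at a time into copies of $b/\sqrt T$, recovering $c/\sqrt T$ after each conversion. Merging the results gives $(a,c/\sqrt T)\succeq b$. By Lemma 3.1, $(C/\sqrt T)x\to c/\sqrt T$, and $T$ is arbitrary. $\square$

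A *kernel* assigns to each cell a symmetric matrix indexed by its states. In the general setting this matrix depends only on the ball, compatibly with isomorphisms. In the message-passing setting there is one vertex matrix and one arc matrix for each degree of the base. A feature $a$ has the Gram kernel $[a](s,s')=\langle a(s),a(s')\rangle$.

Every kernel has the form $[a]-[b]$, since a symmetric matrix is a difference of Gram matrices. In the general setting, factor once for each ordering of the ball and divide by the square root of the number of orderings.

Moreover, $[a]=[b]$ implies $a\to b$. In each cell, use the partial isometry that sends $a(s)$ to $b(s)$ and vanishes on the orthogonal complement of their span. It is canonical, so it is shared.

Call a kernel *admissible* if it equals $[a]-[b]$ with $a\succeq b$.

**Lemma 3.3.** *Admissible kernels form a convex cone. If $[a']-[b']$ is admissible, then $a'\succeq b'$. The cone contains:*

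- **(K1)** *every kernel of the form $\phi(s)+\phi(s')$;*
- **(K2)** *every entrywise nonpositive kernel with zero diagonal.*

*Proof.* Concatenation and scaling give the cone property. Suppose $[a']-[b']=[a]-[b]$ with $a\succeq b$. Then $(a',b)$ and $(a,b')$ have equal Gram kernels. Hence $(a',b)\to(a,b')\succeq(b,b')$, and we cancel $b$.

For (K1), take $a=\phi+\frac12$ and $b=\phi-\frac12$, which differ by a bias.

For (K2), take two distinct states and put $a=\lambda(1_s-1_{s'})$. Then $a\to|a|$. The kernel $[a]-[\,|a|\,]$ equals $-2\lambda^2$ at $(s,s')$ and $(s',s)$, and is zero elsewhere. Sum over pairs of states. In the general setting, also average over orderings as above. $\square$

If $[L_0x]-[f]$ is admissible, then $(L_0x,\varepsilon x)\to f$. So $f$ has an exact explicit rewriting with constant $\sqrt{L_0^2+\varepsilon^2}$ for every $\varepsilon>0$. It remains to decide when this kernel is admissible.

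### 3.2 Connections between Message Passing and LBEN

**Theorem 3.4.** *Let $f$ be a message-passing map on graphs of degree at most $\Delta$ with a finite alphabet, and let $L>\operatorname{Lip}(f)$. Then multiplication by $L$ followed by finitely many basic layers computes $f$ exactly, on every graph and every $x\in\mathcal A^\Gamma$. Moreover, $\operatorname{Lip}(f)^2$ is the value of a finite linear program.*

*Proof.* For a vertex state $s$, let $s^-$ be its $(r-1)$-round color, and let $n(s,p)$ be its number of neighbors with $(r-1)$-round color $p$. An arc state $d=(s,p)$ has the *short label* $e=(s^-,p)$. The reversed arc has the short label $\bar e=(p,s^-)$.

**Step 1: two more families of admissible kernels.**

**(K3)** For a symmetric matrix $t$ on short labels, take the arc kernel $t(e,e')-t(\bar e,\bar e')$.

Write $t$ as a difference of Gram kernels. A feature of the short label and its reversal can each be converted to the other, so (K3) is admissible.

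**(K4)** Let $\alpha$ be a function of arc states and $\beta$ a function of vertex states, both supported on base degree $k\ge1$. Put $\hat\alpha(s)=\sum_pn(s,p)\alpha(s,p)$. Take the kernel

$$\alpha(d)\beta(s')+\beta(s)\alpha(d')\ \text{ on arcs},\qquad -\hat\alpha(s)\beta(s')-\beta(s)\hat\alpha(s')\ \text{ on vertices}.$$

Write $\alpha=\alpha^\circ+\mu$ with $\mu=\hat\alpha/k$. The contribution of $\alpha^\circ$ is the arc kernel $\frac12([\alpha^\circ+\beta]-[\alpha^\circ-\beta])$. The reflection $I-2BB^\top$ exchanges these two features. The contribution of $\mu$ is a linear combination of the kernels $[g]_{\rm arc}-[\sqrt k\,g]_{\rm vertex}$ for $g=\mu\pm\beta$. The layers $B$ and $B^\top$ convert these features in both directions. Hence (K4) is admissible.

**Step 2: a separating functional.** Let $\mathcal C$ be the cone generated by (K1)–(K4). It is a rational polyhedral cone. Put $L_0=\operatorname{Lip}(f)$ and $\kappa=[L_0x]-[f]$, and suppose $\kappa\notin\mathcal C$.

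Then there are symmetric integer matrices $\nu_0$ on vertex states and $\nu_1$ on arc states, supported on pairs of equal base degree, such that $\nu=(\nu_0,\nu_1)$ is nonpositive on $\mathcal C$ and $\langle\nu,\kappa\rangle>0$. By (K1) their row sums vanish. By (K2) their off-diagonal entries are nonnegative. The vanishing row sums give

$$\sum_{s,s'}\nu_0(s,s')\Big(L_0^2\|x(s)-x(s')\|^2-\|f(s)-f(s')\|^2\Big)=-2\langle\nu,\kappa\rangle<0. \tag{4}$$

Let $m(e,e')$ be the sum of $\nu_1$ over pairs of arc states with short labels $(e,e')$. The families (K3) and (K4) are closed under negation, so

$$m(e,e')=m(\bar e,\bar e'),\qquad \sum_{p'}\nu_1\big((s,p),(s',p')\big)=n(s,p)\,\nu_0(s,s'). \tag{5}$$

The counts of state pairs in any actual triple $(\Gamma,x,x')$ also satisfy (5). Choose a triple with $x=x'$ in which every state occurs, and add a large multiple of its counts to $\nu$. All entries are now nonnegative. The relations (5) still hold, and the left side of (4) is unchanged.

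**Step 3: building a finite graph.** Fix $(s,s')$ and let $N=\nu_0(s,s')$. The matrix $\nu_1((s,\cdot),(s',\cdot))$ has row sums $Nn(s,p)$ and column sums $Nn(s',p')$. Split row $p$ into $n(s,p)$ rows of sum $N$, and split the columns in the same way. This gives an $N$-regular bipartite multigraph. By König's theorem it is a union of $N$ perfect matchings.

For each matching, create a vertex with declared states $(s,s')$. Give it one half-edge for each matched pair $(p,p')$, labeled $((s^-,p),(s'^-,p'))$. Double the whole collection. By (5), the half-edges labeled $(e,e')$ can be paired with those labeled $(\bar e,\bar e')$.

The result is a finite multigraph, and it has a finite simple cover. Orient its edges, number them $1,\dots,J$, and let edge $j$ from $v$ to $u$ join $(v,i)$ to $(u,i+j)$ for each $i\in\mathbb Z_{2J+1}$.

Read inputs $x,x'$ from the declared states. The neighbors of each vertex declare exactly the $(r-1)$-round colors that it expects. By induction on $j\le r$, the actual $j$-round colors equal the declared ones. So $L_0^2\|\delta x\|^2-\|\delta f\|^2$ is a positive multiple of the left side of (4). This contradicts $L_0=\operatorname{Lip}(f)$.

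Therefore $\kappa\in\mathcal C$, and Lemma 3.3 gives the network. Conversely, $\lambda[x]-[f]\in\mathcal C$ with $\lambda\ge0$ implies $\operatorname{Lip}(f)^2\le\lambda$. Minimizing such $\lambda$ is the required linear program. $\square$

**Corollary 3.5** (Real features). *Let $f$ be a message-passing map with features in a compact set $X\subset\mathbb R^p$, and suppose it is $L$-Lipschitz on all graphs of degree at most $\Delta$. For every $\varepsilon>0$ there is one explicit message-passing network $g$ with constant $L$ such that $\|g(x)-f(x)\|\le\varepsilon\sqrt{|\Gamma|}$ for all $\Gamma$ and $x\in X^\Gamma$.*

*Proof.* Apply Theorem 3.4 on a finite $\rho$-net of $X$ with a constant $L'>L$, and multiply the network by $L/L'$. If $\bar x$ is a nearest input on the net, the error is at most $2L\rho\sqrt{|\Gamma|}+(1-L/L')\|f(\bar x)\|$. The vectors $f(\bar x)_v$ take finitely many values. Choose $\rho$ small, and then $L'$ close to $L$. $\square$

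For $\Delta=0$ this is universality in a fixed dimension, as in [14, 19].

### 3.3 Connections between General Local Maps and LBEN

**Theorem 3.6.** *Let $f$ be a local map on graphs of degree at most $\Delta$ with a finite alphabet. The infimum of the constants of explicit shared LBENs that compute $f$ is $\operatorname{Lip}_{\rm u}(f)$.*

*Proof.* **Lower bound.** Take an explicit shared LBEN with constant $L$. Its hidden values are local functions of the input. Every finite ball is itself a finite graph, so the network also computes $f$ on infinite graphs. For the same reason, the matrix identity behind (3) holds there entry by entry.

On a unimodular graph marked by $(x,x')$, define

$$\langle\!\langle a,b\rangle\!\rangle=\mathbb E\sum_{i\text{ based at }o}a_ib_i$$

for locally determined $a,b$. For shared $M$, apply unimodularity to $t(v,u)=\sum b_iM_{ij}a_j$, summed over $i$ based at $v$ and $j$ based at $u$. This gives $\langle\!\langle Ma,b\rangle\!\rangle=\langle\!\langle a,M^\top b\rangle\!\rangle$. Hence (3) holds for this inner product. Applying it to $(\delta x,\delta z)$ yields $\mathbb E\|\delta f_o\|^2\le L^2\,\mathbb E\|\delta x_o\|^2$.

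**Upper bound.** Let $f$ have radius $r$, and let $L>L_0=\operatorname{Lip}_{\rm u}(f)$. Put $g_v=L_0^2\|\delta x_v\|^2-\|\delta f_v\|^2$. For a small $\eta>0$, Proposition 2.2 gives a transport $t$ with $g+\operatorname{div}t\ge-\eta$. We must remove the error $\eta$, even when $x$ and $x'$ differ at very few vertices.

Let $F=\{v:x_v\ne x'_v\}$, and let $H$ be the subgraph induced by the vertices within distance $2r$ of $F$. For $v\in H$, the value $g_v$ is the same in $H$ as in $\Gamma$. Indeed, if $v$ is within distance $r$ of $F$, its $r$-ball lies in $H$. Otherwise both values are zero. Outside $H$ we also have $g_v=0$.

Define $t'$ by evaluating $t$ in $H$, and letting each vertex of $F$ send an additional $\eta$ to every vertex within distance $2r$. This is a transport on $(\Gamma,x,x')$, and it vanishes when $x=x'$. Let $N$ bound the size of a $2r$-ball, and choose

$$N\eta\le(L^2-L_0^2)\min_{a\ne a'\in\mathcal A}\|a-a'\|^2.$$

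Every vertex of $H$ receives at least $\eta$, and the slack at each vertex of $F$ pays for what it sends. Thus

$$k_v:=L^2\|\delta x_v\|^2-\|\delta f_v\|^2+\operatorname{div}t'(v)\ge0.$$

Average $t'$ over the exchange of $x$ and $x'$. Then $k$ is a nonnegative kernel with zero diagonal. With $\phi_v(x)=L^2\|x_v\|^2-\|f(x)_v\|^2$, we have

$$2\big([Lx]-[f]\big)=\big(\phi(x)+\phi(x')\big)-k+\operatorname{div}t'.$$

The first two terms are admissible by (K1) and (K2). For the third, write $t'(v,u)$ as a difference of Gram kernels of features on sites beginning with $(v,u)$. Exchanging the first two entries of a site moves its base from $v$ to $u$. This is a shared permutation, so it converts features in both directions. Hence $\operatorname{div}t'$ is admissible, and Lemma 3.3 finishes the proof. $\square$

If the Aldous–Lyons conjecture were true, explicit networks would therefore approach the true constant of every local map, and feedback could not improve on them.

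## 4 Separating Implicit from Explicit Certified Networks

Suppose vertices are classified as *good* or *bad* by a rule that depends only on a bounded ball in the graph. A vertex is *$R$-deep* if all vertices within distance $R$ of it are good. Let $\Pi$ be the coordinate projection onto good vertices, let $\mathcal L$ be the graph Laplacian, and put

$$P=\Pi\Big(I-\frac{\mathcal L}{2\Delta}\Big)\Pi.$$

The matrix $P$ is shared, symmetric and entrywise nonnegative, with row sums at most $1$. At an $m$-deep vertex, $(P^m\mathbf 1)_v=1$.

We also want to cover certificates other than (3). A *sound list* is a recursively enumerable list of scalar local maps on $\{0,1\}$, each given by a degree bound and a rational table, and each with $\operatorname{Lip}\le1$. For example, take the feed-forward ReLU networks with rational weights that some sound algorithm accepts as $1$-Lipschitz on all graphs of a given degree bound.

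**Theorem 4.1.** *Let $\mathcal A=\{0,1\}$, and let $\mathcal P$ be a sound list, possibly empty. There are a degree bound $\Delta$ and a local notion of good vertex with the following properties.*

1. *For every $K\ge1$ there is $m$ such that $f(x)=KP^mx$ is computed exactly on all binary inputs by a well-posed shared LBEN with constant $1$.*
2. *Let $g$ be a scalar explicit shared LBEN with constant $L$, or $L$ times an entry of $\mathcal P$ with degree bound at least $\Delta$. For every $R$, some finite graph has an $R$-deep vertex $v$ with $g(\mathbf 1)_v-g(\mathbf 0)_v\le L$.*

*In particular, if such a $g$ is within $K/4$ of $f$ at every vertex, on all graphs and binary inputs, then $L\ge K/2$.*

In terms of robustness, consider distinguishing the inputs $\mathbf 0$ and $\mathbf 1$ at deep vertices. The equilibrium model $f-K/2$ certifies radius $K/2$ on both inputs at every $m$-deep vertex. No network in item 2 certifies a radius above $1/2$ on all these instances.

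### 4.1 Choosing the Filter

Appendix A translates Proposition 2.3 to plain graphs.

**Lemma 4.2.** *From a Turing machine $\mathcal M$ one can compute a degree bound and a local notion of good vertex such that the following holds. If $\mathcal M$ halts, some nonempty finite graph has only good vertices. Otherwise there is $\gamma'>0$ such that at least a fraction $\gamma'$ of the vertices of every finite graph are bad.*

*Proof of Theorem 4.1, item 2.* Consider two statements about $\mathcal M$.

- **(E1)** Some rational transport satisfies $1_{\{o\text{ is bad}\}}+\operatorname{div}t(o)>0$ on all rooted graphs.
- **(E2)** For some $R$, an entry $g\in\mathcal P$ of sufficient degree bound satisfies $g(\mathbf 1)_v-g(\mathbf 0)_v>1$ at every $R$-deep vertex of every finite graph.

Both are semi-decidable, because a proposed witness can be checked on finitely many balls. Both are false if $\mathcal M$ halts. On a finite graph with only good vertices, summing (E1) gives $0>0$, and (E2) gives $\|g(\mathbf 1)-g(\mathbf 0)\|>\|\mathbf 1\|$.

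The non-halting machines are not recursively enumerable. So some non-halting $\mathcal M$ satisfies neither statement, and we fix it. The failure of (E2) is item 2 for $\mathcal P$.

The failure of (E1) gives a unimodular graph whose root is almost surely good. Otherwise, by compactness, the probability of a bad root would have a positive minimum. Proposition 2.2 and rational approximation would then give (E1). By unimodularity, all vertices of this graph are almost surely good.

Mark this graph with $x=\mathbf 1$ and $x'=\mathbf 0$. For an explicit shared LBEN $g$ with constant $L$, Theorem 3.6 gives $\mathbb E|\delta g_o|^2\le L^2$. Hence some realization has only good vertices and $|\delta g_o|\le L$. A sufficiently large ball around its root is the required finite graph. $\square$

On finite graphs, $P$ is a uniform strict contraction. To see this, let $F$ be a set of good vertices, and let $r_0$ be the radius of the rule. The induced graph on $F$ has at least $\gamma'|F|$ bad vertices. Each lies within distance $r_0$ of an edge leaving $F$, since otherwise its ball would be unchanged. So at least $c|F|$ edges leave $F$, where $c>0$ is independent of the graph.

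The Dirichlet form of Cheeger's inequality [12] now gives $y^\top\mathcal Ly\ge\frac{c^2}{2\Delta}\|y\|^2$ for all $y$ supported on good vertices. Since $0\preceq\mathcal L\preceq2\Delta I$,

$$\|P\|\le1-\frac{c^2}{4\Delta^2}. \tag{6}$$

For large $m$, the filter $KP^m$ is thus $1$-Lipschitz on every finite graph. On each graph it can be certified by a matrix square root, as in [17]. That factor is not shared, and item 2 shows that no explicit rewriting can repair this.

### 4.2 An Equilibrium That Computes Its Own Routing

Fix an irrational $\eta\in(0,1)$, to be chosen below. By (6) there is $m$ such that $Q=P^m$ has $\|Q\|\le\eta$ on every finite graph. The entries of $Q$ are multiples of $h=(2\Delta)^{-m}$.

Call numbers $\theta_{vu}\in[0,1]$, indexed by the pairs with $Q_{vu}>0$, *balanced* if

$$\theta_{vu}+\theta_{uv}=1,\qquad \sum_uQ_{vu}\theta_{vu}\le\eta\quad\text{for all }v. \tag{7}$$

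Here $\theta_{vu}$ is the share of the pair for which $v$ is responsible. Given balanced shares, an explicit network can apply $Q$ with a small constant.

**Lemma 4.3.** *There is an explicit shared LBEN with constant $C_0\sqrt\eta$, where $C_0$ is an absolute constant, that maps $(x,2\theta/\sqrt\eta)$ to $Qx$ whenever $x$ is binary and $\theta$ is balanced.*

The proof is in Appendix B. We now produce the shares by an equilibrium. Take variables $z=(\pi,a)\ge0$, with $\pi_v$ on vertices and $a_{vu}$ on ordered pairs $v\ne u$ with $Q_{vu}>0$. Define

$$w_{vu}=\pi_u-\pi_v-a_{vu}+a_{uv},$$

$$q(z)=\sum_v\Big(\eta-\tfrac12(Q\mathbf 1)_v\Big)\pi_v+\frac14\sum_{v\ne u}Q_{vu}\big(w_{vu}^2+a_{vu}+a_{uv}\big).$$

Then $q(z)=\frac12\|Cz\|^2+\langle b,z\rangle$ with $C,b$ shared and $(Cz)_{vu}=\sqrt{Q_{vu}/2}\,w_{vu}$. Its minimizers over $z\ge0$ are exactly the solutions of

$$z=\operatorname{ReLU}\big((I-C^\top C)z-b\big). \tag{8}$$

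**Lemma 4.4.** *On every finite graph, (8) has a unique solution. At this solution, $\theta_{vu}=\frac12+w_{vu}$ and $\theta_{vv}=\frac12$ are balanced.*

*Proof.* For fixed $\pi$, the unique optimal $a$ is $a_{vu}=\operatorname{ReLU}(\pi_u-\pi_v-\frac12)$. It gives

$$w_{vu}=\operatorname{clip}(\pi_u-\pi_v,-\tfrac12,\tfrac12),\qquad w_{vu}^2+a_{vu}+a_{uv}\ge|\pi_u-\pi_v|-\tfrac14.$$

Therefore

$$\min_aq\ \ge\ \eta\sum_v\pi_v-\frac12\sum_{v,u}Q_{vu}\min(\pi_u,\pi_v)-|\Gamma|\ \ge\ \frac\eta2\sum_v\pi_v-|\Gamma|.$$

The last step uses $\min(\pi_u,\pi_v)\le\sqrt{\pi_u\pi_v}$ and $\|Q\|\le\eta$. So a minimizer exists.

At a minimizer, $\partial q/\partial\pi_v=\eta-\sum_uQ_{vu}\theta_{vu}$ is nonnegative, and it is zero if $\pi_v>0$. Since $w$ is antisymmetric and lies in $[-\frac12,\frac12]$, this proves (7).

All minimizers have the same $Cz$, and hence the same $\theta$. Suppose two of them have $F=\{v:\pi_v>\pi'_v\}\ne\emptyset$. For $v\in F$ and $u\notin F$ we have $\pi_u-\pi_v<\pi'_u-\pi'_v$. If $Q_{vu}>0$, these two numbers have the same clipped value, so $\theta_{vu}\in\{0,1\}$. Since $\pi>0$ on $F$,

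$$\eta|F|=\frac12\sum_{v,u\in F}Q_{vu}+\sum_{v\in F,\,u\notin F}Q_{vu}\theta_{vu}.$$

The right side is rational and the left side is not. Thus $\pi$ is unique, and it determines $a$. $\square$

*Proof of Theorem 4.1, item 1.* Choose $\eta\le(KC_0)^{-2}$. Feed the shares from (8) into the network of Lemma 4.3, and multiply its output by $K$. The resulting model is well-posed and computes $KQx$ on binary inputs.

It remains to verify (3) with $L=1$. The explicit part has constant $1$, and the linear part of its second input is $2w/\sqrt\eta$. Write $y$ for the linear part of its output. Its certificate then reads

$$\|x\|^2+\frac4\eta\|w\|^2-\|y\|^2=J_2+\Sigma,$$

where $J_2$ is its activation term and $\Sigma$ is the squared norm of a shared linear map. Give the units of (8) the multiplier $\lambda=4/(\eta h)$. Their activation term is

$$J_1=-2\lambda\|Cz\|^2=-\lambda\sum_{v\ne u}Q_{vu}w_{vu}^2.$$

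Consequently

$$\|x\|^2-\|y\|^2=J_1+J_2+\Sigma+\sum_{v\ne u,\ Q_{vu}>0}\Big(\lambda Q_{vu}-\frac4\eta\Big)w_{vu}^2.$$

Every coefficient in the last sum is nonnegative, since $Q_{vu}\ge h$. This is (3). $\square$

The certificate of this model is an identity between finite tables. The global fact (6) enters only through the existence of the equilibrium, which is witnessed on any given graph by solving (8).

The same filters show that no algorithm approximates $\operatorname{Lip}(f)$ within a fixed factor, given a degree bound and a rational local map. Indeed, $\operatorname{Lip}(P^m)=1$ for all $m$ if $\mathcal M$ halts, and it tends to zero otherwise. An approximation algorithm would therefore semi-decide non-halting. For message-passing maps, in contrast, Theorem 3.4 gives a linear program.

**Remark.** *These results concern what can be certified, and they do not give practical architectures. Our constructions enumerate neighborhood types and can be enormous. The rule in Theorem 4.1 is obtained by diagonalization, and its lower bound concerns the worst vertex rather than the average one. Like the reparameterizations in [17], our equilibrium has $\epsilon=0$.*

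## 5 Conclusion

On bounded-degree graphs with finite feature alphabets, requiring a shared certificate costs message-passing networks an arbitrarily small amount in the Lipschitz constant. For general local maps, explicit certified networks stop exactly at the unimodular constant. Shared LBENs can improve on it by an arbitrarily large factor, even for a feed-forward linear target. The inclusion of explicit Lipschitz networks in LBEN established in [17] therefore has no converse under weight sharing, even up to a constant factor.

Two questions remain open. One is whether implicit shared LBENs approach the true constant of every local map. The other is whether the separation persists with $\epsilon>0$.

## A Proof of Lemma 4.2

Let the test from Proposition 2.3 use $k$ generators and words of length at most $\ell$. Put $\Delta=2k+2$. In any graph, make the following definitions.

- A *point* is a vertex of degree $2k$ with no adjacent leaf.
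- An *$i$-arrow* from a point $u$ to a point $u'$ is a walk $u,a,b,u'$ with two properties. The neighbors of $a$ are $u$, $b$ and $2i-1$ leaves. The neighbors of $b$ are $a$, $u'$ and $2i$ leaves.
- A point is *regular* if it has exactly one incoming and one outgoing $i$-arrow for each $i$.
- A point $u$ is *accepted* if all points reachable from it along at most $\ell$ arrows, in either direction, are regular, and the test words leading from $u$ back to $u$ form an accepted subset.

Call a vertex *good* if there is a point within distance $2$ of it and all such points are accepted. This is a computable local rule.

Suppose $\mathcal M$ halts. Take a finite action in which every point passes, and represent each application of generator $i$ by a new $i$-arrow. The resulting graph is simple, has degree at most $\Delta$, and has only good vertices.

Suppose $\mathcal M$ does not halt. Let a graph have $n$ vertices, of which $\rho n$ are bad, with $\rho\le1/2$. Every good vertex is within distance $2$ of an accepted point, so there are at least $n/(2\Delta^2+2)$ accepted points. Every point that is not accepted is bad.

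For each $i$, the $i$-arrows between regular points define a partial injection. Extend it to a permutation of the regular points. Every accepted point passes in the resulting action. The fraction of failing points is therefore at most $(2\Delta^2+2)\rho$. Proposition 2.3 gives $\rho\ge\gamma/(2\Delta^2+2)$, and we take this number as $\gamma'$. $\square$

## B Proof of Lemma 4.3

Let $\chi(t)=\operatorname{clip}(4t-1,0,1)$. This gate is $0$ for $t\le\frac14$ and $1$ for $t\ge\frac12$. For each vertex, let $\Theta_v$ be the compact set of rows $\theta_{v\cdot}$ with entries in $[0,1]$ and $\sum_uQ_{vu}\theta_{vu}\le\eta$. On this set,

$$\sum_{u:\ \chi(\theta_{vu})>0}Q_{vu}\le4\eta. \tag{9}$$

**Splitting the signal.** At a sending vertex $u$, compute

$$s_{uv}=\sqrt{Q_{uv}}\,\operatorname{clip}\big(x_u,0,\chi(\theta_{uv})\big),\qquad r_{uv}=\sqrt{Q_{uv}}\,x_u-s_{uv}.$$

At a receiving vertex $v$, compute

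$$\tau_v=\sum_u\sqrt{Q_{uv}}\,\operatorname{clip}\big(r_{uv},0,\chi(\theta_{vu})\big).$$

For binary $x$ we have $r_{uv}\in[0,1]$. If $r_{uv}\ne0$, then $\theta_{uv}<\frac12$. For balanced $\theta$ this forces $\chi(\theta_{vu})=1$, so the clipping in $\tau_v$ changes nothing. Hence

$$(Qx)_v=\sum_u\sqrt{Q_{uv}}\,s_{uv}+\tau_v. \tag{10}$$

**Certifying the two nonlinear maps.** Consider the sender map $(x_u,\theta_{u\cdot})\mapsto s_{u\cdot}$ on $[0,1]\times\Theta_u$. Consider also the receiver map $(r_{\cdot v},\theta_{v\cdot})\mapsto\tau_v$, with the entries of $r$ in $[-2,2]$ and $\theta_{v\cdot}\in\Theta_v$.

By (9), each is $2\sqrt\eta$-Lipschitz in its first argument. Since the row sums of $Q$ are at most $1$, each is $4$-Lipschitz in $\theta$. When $2\theta/\sqrt\eta$ is used as the second argument, each is jointly $3\sqrt\eta$-Lipschitz.

Corollary 3.5 with $\Delta=0$ approximates both maps uniformly, to any accuracy, by explicit networks with constant $3\sqrt\eta$. To make these shared, choose an approximant for each isomorphism type of an ordered ball of sufficient radius, and average over the $N$ orderings. Averaging preserves the constant: split the input into $N$ copies scaled by $N^{-1/2}$, scale the biases in the same way, and merge the outputs with weights $N^{-1/2}$.

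The two linear maps $x\mapsto(\sqrt{Q_{uv}}\,x_u)$ and $s\mapsto(\sum_u\sqrt{Q_{uv}}\,s_{uv})$ are contractions with one block per vertex, after rebasing sites where needed. The construction uses a fixed number of operations from Lemma 2.1, and each term in (10) contains a factor with constant $3\sqrt\eta$. So the whole network has constant $O(\sqrt\eta)$, with an absolute implied constant.

Each output involves boundedly many approximants. Their accuracy can therefore be chosen so that the error is below $h/4$ at every vertex of every graph.

**Rounding.** For binary $x$, the value $(Qx)_v$ lies in $h\mathbb Z\cap[0,1]$. The map

$$y\mapsto y+\operatorname{dist}(y-h/4,\,h\mathbb Z)-h/4$$

sends every number within $h/4$ of a multiple of $h$ to that multiple.

On a bounded interval, the distance term is a composition of shifts, sign changes and absolute values. First shift by a multiple of $h$ into $[0,2^jh]$. Then apply $t\mapsto|t-2^{i-1}h|$ for $i=j,\dots,1$, and finish with $t\mapsto h/2-|t-h/2|$. By Lemma 2.1 the rounding map has constant $2$. Appending it gives $Qx$ exactly. $\square$
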